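# Optimal Recommendation Sets and Sequentially Near-Optimal Comparison Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal recommendation set of size $2^T$ is worth exactly as much as the best interview of $T$ unrestricted yes/no questions. We ask how many pairwise comparisons between feasible products are needed to collect the same value. For additive and bounded-degree generalized additive utilities, under any correlated Gaussian prior, $\tilde O(T/\varepsilon^2)$ comparisons obtain a $1-\varepsilon$ fraction of it. The bound does not depend on the number of attributes or products. A polynomial-time policy with $\tilde O(T/\varepsilon^4)$ comparisons has the same guarantee, given an optimizer for known utilities. For general catalogs we prove a dichotomy. Polynomially many comparisons suffice exactly when the seminorm measuring the range of utilities has finite cotype. Otherwise exponentially many are needed, even if hypothetical products may be shown. For additive models, a version of the guarantee holds for all log-concave priors, but not for Gaussian mixtures.

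## 1 Introduction

A recommender system can put only a few questions to its user, and the questions must be easy to answer. Comparisons between products are the usual choice. One line of work uses them to shrink the set of plausible utility functions [5, 20] or to infer that products are suboptimal [8, 13, 23]. Its guarantees grow with the number $d$ of utility parameters. For example, $O(d\log^2(d/\varepsilon)\log n)$ comparisons find a near-best product among $n$ [23], and $\tilde O(d^2)$ find the best member of any subset of $\{0,1\}^d$ [8]. Such bounds say little about interviews much shorter than $d$.

Bayesian methods instead seek the best interview of a given length. This is a POMDP [4], usually approached by maximizing the expected value of information (EVOI) one query at a time. Viappiani and Boutilier [22] proved that an optimal recommendation set is a myopically optimal choice query, and that infeasible products add nothing to such a query. Their theorem underlies scalable query selection [21] and preferential Bayesian optimization [2], where convergence is known asymptotically for a fixed instance. Cohn, Singh and Durfee [9] showed that one choice query is as good as any question with the same number of answers, but that this fails for a sequence of queries. Non-myopic guarantees such as [7] require an enumerated hypothesis space, and they compete only with policies that use the same tests.

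In this paper we determine when the equivalence of [22] survives, approximately, over a whole interview. We compete with the best interview of $T$ *arbitrary* binary questions, designed for the given prior. For the standard multiattribute models and every Gaussian prior, a nearly linear number of feasible comparisons recovers almost all of its value, and these comparisons can be computed efficiently. This is a bicriteria approximation scheme for the elicitation POMDP, whatever finite-response queries the POMDP allows. To our knowledge it is the first such guarantee that is independent of the dimension and the size of the catalog. We also characterize the families of catalogs for which any polynomial bound is possible, and we find the optimal exponent for symmetric catalogs of given cotype.

## 2 Background: Sequential Elicitation

A *catalog* is a finite set $X\subset\mathbb R^d$. A user with parameters $w$ has utility $u(x;w)=\langle x,w\rangle$, and $w$ is drawn from a known prior. We assume throughout that every product has nonnegative prior expected utility. This can be arranged by adding a constant to $u$, and multiplicative guarantees need some such convention.

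A *policy* asks questions adaptively, possibly using random coins, and then recommends one product $\hat x\in X$. Its *value* is $\mathbb E\,u(\hat x;w)$. We consider three kinds:

- A *comparison policy* asks which of two products of $X$ is preferred.
- A *linear policy* observes the exact values of linear functionals of $w$. It can therefore simulate ratings and comparisons of arbitrary hypothetical products.
- A *$T$-bit policy* asks at most $T$ arbitrary yes/no questions about $w$.

Responses are noiseless until Section 5. A *knockout* finds the best of $n$ products with $n-1$ comparisons.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell_p$ norm, and $G$ for a standard Gaussian vector. The letters $C,c$ denote positive universal constants that may change between occurrences. We use four known facts.

- **(F1)** A real log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$. It falls on each side of its mean with probability at least $1/e$ [15].
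- **(F2)** Let $g$ be a standard Gaussian vector conditioned on a convex set of positive measure. Then $\mathbb Ef(g-\mathbb Eg)\le\mathbb Ef(G)$ for every convex $f$ [11]. In particular, $\mathrm{Cov}(g)\preceq I$.
- **(F3)** Let $Z\in\mathbb R^n$ be log-concave with mean $0$ and covariance $I$. Every 1-Lipschitz function of $Z$ has variance at most $C\ln(n+1)$ [14]. Combined with [10, Thm. 1 and Eq. (3)], this gives $\mathbb EN(Z)\le C\ln^{3/2}(n+1)\,\mathbb EN(G)$ for every seminorm $N$.
- **(F4)** If $|a_1|,\dots,|a_n|\le1$, then $\mathbb E\max_i\langle a_i,G\rangle^2\le C\ln 2n$.

## 3 Optimal Recommendation Sets as a Benchmark

**Definition 1** *The expected utility of selection of $S\subseteq X$ is $EUS(S)=\mathbb E\max_{x\in S}u(x;w)$. For $T\ge1$, let $V_T=\max_{|S|\le2^T}EUS(S)$.*

The following observation is essentially contained in [9, 22].

**Proposition 1** *The largest value of a $T$-bit policy is $V_T$.*

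**Proof**: Once its coins are fixed, the policy has a set $S$ of at most $2^T$ possible outputs, and its utility is pointwise at most $\max_{x\in S}u(x;w)$. Conversely, one can ask for the binary digits of the index of the user's favorite product in an optimal set. ∎

Thus $V_T$, with $T=\lceil h\log_2k\rceil$, bounds every policy that asks $h$ questions with $k$ answers each. Under a centered prior, $V_T$ is the optimal sequential EVOI.

Comparisons cannot always compete with $V_T$. If $2^T$ products have independent, identically distributed utilities, then $T$ bits name the best one, while comparisons must examine the products individually. Here a great many independent taste factors produce hardly more variation in utility than a single factor does. The next definition excludes this behavior. It is the equal-norm form of a standard notion from Banach space theory [16].

**Definition 2** *The range seminorm of $X$ is $\|v\|=\max_{x,y\in X}\langle x-y,v\rangle$. For $q\ge2$ and $K\ge1$, the catalog has cotype $(q,K)$ if, for all $n$ and all $v_1,\dots,v_n$ with $\|v_i\|\ge1$,*
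$$\mathbb E\Big\|\sum_{i=1}^nG_iv_i\Big\|\ge n^{1/q}/K .$$
*It has asymmetry at most $A\ge1$ if some $\bar x\in\mathrm{conv}\,X$ satisfies $\|v\|\le A\max_{x\in X}\langle x-\bar x,v\rangle$ for all $v$.*

Neither property involves the prior. A centrally symmetric catalog has asymmetry at most 2.

**Definition 3** *For $D\ge1$, the catalog is $D$-additive if there are a matrix $B$ and a point $\bar x\in\mathrm{conv}\,X$ such that, for all $v$,*
$$|Bv|_1\le\max_{x\in X}\langle x-\bar x,v\rangle\le\|v\|\le D|Bv|_1 .$$

In a generalized additive independent (GAI) model, utility is a sum of factors, each an unknown function of a few attributes. A product is encoded by the indicators of its local configurations.

**Proposition 2**

*(a) A $D$-additive catalog has cotype $(2,2D)$ and asymmetry at most $D$.*

*(b) Consider a GAI model with at most $m$ values per attribute, at most $k$ attributes per factor, and at most $\Delta$ factors per attribute. The catalog of all configurations is $D$-additive with $D=4k\Delta m^{k\Delta}$. For additive utilities, $D=4m$.*

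*(c) If $X$ is $D$-additive and the convex hull of $X'\subseteq X$ contains a translate of $\kappa\,\mathrm{conv}\,X$, where $0<\kappa\le1$, then $X'$ is $(D/\kappa)$-additive.*

**Proof**: (a) The asymmetry bound is immediate. If every $\|v_i\|\ge1$, Minkowski's inequality gives
$$\mathbb E\Big\|\sum_iG_iv_i\Big\|\ge\sqrt{\tfrac2\pi}\sum_j\Big(\sum_i(Bv_i)_j^2\Big)^{1/2}\ge\sqrt{\tfrac2\pi}\Big(\sum_i|Bv_i|_1^2\Big)^{1/2}\ge\frac{\sqrt n}{2D}.$$

(b) The argument is in the spirit of [12]. Let $f(x)=\langle x,v\rangle$, and take expectations over a uniform configuration. Let $f_i$ be $f$ minus its average over attribute $i$, and put $\Lambda(v)=\sum_i\mathbb E|f_i|$. The function $f_i$ depends on at most $k\Delta$ attributes. Changing attribute $i$ therefore changes $f$ by at most $2\max|f_i|\le2m^{k\Delta}\,\mathbb E|f_i|$, so $\|v\|\le2m^{k\Delta}\Lambda(v)$.

Color the attributes with $k\Delta$ colors so that no two of the same color share a factor. Starting from a uniform configuration, reset each attribute of one color to its best value. The gains add, and attribute $i$ gains at least $\mathbb Ef_i^+=\frac12\mathbb E|f_i|$ in expectation. The best color gives $\max f-\mathbb Ef\ge\Lambda(v)/(2k\Delta)$. The right side equals $|Bv|_1$ for an explicit matrix with at most $m^{k\Delta}$ rows per attribute. Take $\bar x$ to be the average configuration.

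(c) Use the matrix $\kappa B$ and the image of $\bar x$ in the translate. ∎

Part (c) admits feasibility constraints. For instance, allowing at most $n$ of $2n$ optional features in an additive model only doubles $D$.

## 4 The Connection between EUS and Comparison Policies

Let the prior be Gaussian, so that $w=\bar w+\Sigma^{1/2}g$ with $g$ standard. Fix $x_0\in X$ and put
$$b_x=\langle x,\bar w\rangle,\qquad\phi_x=\Sigma^{1/2}(x-x_0),\qquad U_x=b_x+\langle\phi_x,g\rangle .$$
The variables $U_x$ differ from the utilities by one common centered variable. Using them changes neither comparisons nor values.

The case $V_T=0$ is trivial, so we scale utilities to make $V_T=1$. Since $b\ge0$, we have $\mathbb E\max(U_x,U_y)\ge|\phi_x-\phi_y|/\sqrt{2\pi}$. Hence
$$0\le b_x\le1,\qquad|\phi_x-\phi_y|\le3,\qquad\phi_{x_0}=0.\tag{1}$$
Lemmas 1–3 use the scaling only through (1). We write $N(z)=\|\Sigma^{1/2}z\|=\max_{x,y}\langle\phi_x-\phi_y,z\rangle$, so that $N(z)\le3|z|$.

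Fix $0<\rho\le1$. A sequence of products is *$\rho$-independent* if each vector $\phi_x$ in it lies at distance at least $\rho$ from the span of its predecessors. The proof has two cases. If a long such sequence exists, ranking it is already worth $V_T$. If none exists, the catalog lies near a low-dimensional subspace, and a few balanced comparisons remove the uncertainty that matters.

Sorting a sample in order to learn about other items is an idea of [13]. Our first lemma measures how far sorting moves the posterior mean. Its last step is Pisier's $K$-convexity argument [18], which we include for completeness.

**Lemma 1** *Let $X$ have cotype $(q,K)$. Let $x_1,\dots,x_r$ be $\rho$-independent, let $H$ be their ranking by utility, and let $\hat g=\mathbb E[g\mid H]$. Put $\ell=\ln(9r/\rho)$. There is a universal $C_0$ such that, for every $a\ge1$,*
$$r^{1/q}\ge C_0Ka\,\ell^2/\rho\quad\Longrightarrow\quad\mathbb EN(\hat g)\ge a .$$

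**Proof**: The ranking depends only on the projection of $g$ on the $r$-dimensional space $F=\mathrm{span}(\phi_{x_1},\dots,\phi_{x_r})$. So $\hat g\in F$, and we may regard $g$ as a standard Gaussian vector in $F$.

Let $\Phi:F\to\mathbb R^r$ have rows $\phi_{x_j}$. Its singular values are at most $3\sqrt r$, and their product is at least $\rho^r$. If exactly $k$ of them are at least $\rho/e$, then $\rho^r\le(3\sqrt r)^k(\rho/e)^{r-k}$, which gives $k\ge r/\ell$. Let $\Pi$ be the projection on the corresponding $k$ right singular vectors. Then $\Psi=\Pi\Phi^{-1}$ has operator norm at most $e/\rho$. Since $q\ge2$, the hypothesis also gives $k\ge C_0^2\ell^3/\rho^2$.

*Step 1: the ranking reveals most of $\Pi g$.* Cut the ranking into $h=\lfloor k/8\rfloor$ consecutive blocks, each of size at most $2r/h\le32\ell$. Write the vector $U=(U_{x_j})_j=b+\Phi g$ as $U'+\eta$, where $U'$ replaces each entry by the minimum of its block. The ranges of the blocks sum to at most $\omega=\max_jU_{x_j}-\min_jU_{x_j}$. Therefore $|\eta|^2\le32\ell\omega^2$. By (1) and (F4), $\mathbb E|\eta|^2\le C\ell^2$.

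Now $\Pi g=\Psi(U'-b)+\Psi\eta$. Given $H$, the first term lies in a fixed affine space of dimension at most $h$. By (F2), the directions of that space contribute at most $h$ to the trace of $\mathrm{Cov}(\Pi g\mid H)$. The orthogonal directions contribute at most $\mathbb E[|\Psi\eta|^2\mid H]$. Thus
$$\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\Pi g\mid H)\le k/8+C\ell^2/\rho^2\le k/4 .$$

Let $Q=\mathbb E\,\hat g\hat g^{\top}=I-\mathbb E\,\mathrm{Cov}(g\mid H)$. Then $0\preceq Q\preceq I$ and $\mathrm{tr}(\Pi Q\Pi)\ge3k/4$. So at least $k/2$ eigenvalues of $\Pi Q\Pi$ are at least $1/2$. Since $\Pi Q\Pi=\Psi(\Phi Q)\Pi$, at least $k/2$ singular values of $\Phi Q$ are at least $\rho/(2e)$.

*Step 2: cotype makes $N(Qg)$ large.* The rows of $\Phi Q$ are the vectors $Q\phi_{x_j}$. By the Eckart–Young theorem, their squared distances from any subspace of dimension at most $k/4$ sum to at least $(k/4)(\rho/2e)^2$. So one of these distances is at least $\delta=\rho/(11\sqrt\ell)$.

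Choosing rows greedily and orthonormalizing, we obtain orthonormal vectors $e_1,\dots,e_n$, with $n\ge k/4$, such that each $e_i$ satisfies $\langle Q\phi_{x_j},e_i\rangle\ge\delta$ for some $j$. Because $\phi_{x_0}=0$, it follows that $N(Qe_i)\ge\delta$. Jensen's inequality and cotype give
$$\mathbb EN(Qg)\ge\mathbb EN\Big(\sum_i\langle g,e_i\rangle Qe_i\Big)\ge\frac\delta K\Big(\frac r{4\ell}\Big)^{1/q}\ge\frac{\rho\,r^{1/q}}{22K\ell}\ge\frac{C_0a\ell}{22}.\tag{2}$$

*Step 3: from $Qg$ to $\hat g$.* Write $\hat g=f(g)$, and let $f=\sum_jf_j$ be its Hermite expansion by degree. Since $\mathbb E\,\hat gg^\top=Q$, the linear part is $f_1(g)=Qg$. For $|t|\le1/2$, Mehler's formula reads
$$P_tf(g):=\sum_jt^jf_j(g)=\mathbb E_G\,f\big(tg+\sqrt{1-t^2}\,G\big).$$
Hence $\mathbb EN(P_tf)\le\mathbb EN(f)$.

Let $p=\lceil4\ell\rceil$. Bernstein's inequality gives $|\pi'(0)|\le2p\max_{|t|\le1/2}|\pi(t)|$ for polynomials $\pi$ of degree at most $p$. By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $[-\frac12,\frac12]$ of total variation at most $2p$ satisfies $\int\pi\,d\nu=\pi'(0)$ for all such $\pi$. Then
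$$\int P_tf\,d\nu(t)=f_1+\sum_{j>p}\Big(\int t^j\,d\nu\Big)f_j .$$
As $\mathbb E|f|^2\le r$, the last sum has Euclidean $L^2$ norm at most $2p\,2^{-p}\sqrt r\le1/3$. Therefore $\mathbb EN(Qg)\le10\ell\,\mathbb EN(\hat g)+1$. Together with (2), this proves the lemma. ∎

For the second case, put $s=2000\rho$. Let $\mu_{xy}$ and $\sigma_{xy}$ be the mean and standard deviation of $U_x-U_y$ under the current posterior.

**Definition 4** *A pair is informative if $\sigma_{xy}\ge s$ and $|\mu_{xy}|\le\sigma_{xy}/9$. It is close if $\sigma_{xy}\le2s$ and $|\mu_{xy}|\le2s$.*

Informative pairs are the balanced, high-variance queries familiar from [5, 20]. Every pair with $|\mu_{xy}|\le s/9$ is informative or close. After any comparisons, the posterior is a Gaussian conditioned on a polyhedron. By (F1), each answer to an informative pair therefore has probability at least $1/e-1/9>1/4$.

**Lemma 2** *Suppose that every $\phi_x$ is within distance $\rho$ of a subspace $F$ of dimension at most $R$, where $R\ge1$. There is an integer $M_0\le CR\ln(2R/\rho)$ such that a policy asking only informative pairs asks more than $jM_0$ of them with probability at most $2^{-j}$, for every integer $j\ge1$.*

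**Proof**: Project $g$ on $F$ and round its coordinates, in an orthonormal basis, to multiples of $\rho/(3\sqrt R)$. Call the result $Z$. Condition on any history, including the coins used so far. By (F2), each coordinate has variance at most 1 before rounding. The conditional entropy of $Z$ is therefore at most $CR\ln(2R/\rho)$.

Let the next query have utility difference $Y=U_x-U_y$. Rounding changes $Y$ by at most $\rho$. By (F2), the contribution of the component of $g$ orthogonal to $F$ has standard deviation at most $2\rho$. So some function $Y'$ of $Z$ satisfies $\mathbb E(Y-Y')^2\le9\rho^2$. By (F1) and Markov's inequality,
$$\Pr(\mathrm{sign}\,Y\ne\mathrm{sign}\,Y')\le\Pr(|Y|\le20\rho)+\Pr(|Y-Y'|\ge20\rho)\le\frac{40\rho}s+\frac9{400}<\frac1{20}.$$
Write $h_2$ for binary entropy. By Fano's inequality, the answer carries at least $h_2(1/4)-h_2(1/20)>1/2$ bits of information about $Z$.

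The chain rule now bounds the expected number of further queries, from any history, by twice the conditional entropy of $Z$ in bits. For a suitable $M_0$ this is at most $M_0/2$. Apply Markov's inequality to successive groups of $M_0$ queries. ∎

**Lemma 3** *After $t$ informative queries, the following hold under the posterior.*

*(a) The expected utilities of all products lie in an interval of length $1+5\sqrt t$.*

*(b) Every nonempty family of at most $2^T$ close pairs satisfies $\mathbb E\max|U_x-U_y|\le Cs\sqrt T\ln^{3/2}(t+2)$.*

**Proof**: The answers have prior probability at least $4^{-t}$, so the posterior has relative entropy at most $t\ln4$ with respect to the prior. Let it have mean $\hat g$ and covariance $\Gamma$, with eigenvalues $\lambda_i$. Gaussians maximize entropy for a given covariance, so
$$|\hat g|^2+\sum_i(\lambda_i-1-\ln\lambda_i)\le2t\ln4 .$$
With (1), this gives (a). It also shows that at most $15t$ eigenvalues are below $1/2$.

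For a close pair, write $\phi_x-\phi_y=a'+a''$, where $a'$ lies in the span of the eigenvectors with eigenvalues below $1/2$, and $a''$ is orthogonal to it. Then $|\Gamma^{1/2}a'|\le2s$ and $|a''|\le2\sqrt2\,s$.

By (F2) and (F4), the expected maximum of $|\langle a'',g-\hat g\rangle|$ over the family is at most $Cs\sqrt T$. Next, $\langle a',g-\hat g\rangle=\langle\Gamma^{1/2}a',Z\rangle$ for a single log-concave vector $Z$ with mean $0$, covariance $I$ and dimension at most $15t$. By (F3) and (F4), these terms contribute at most $Cs\sqrt T\ln^{3/2}(t+2)$. The means contribute at most $2s$. ∎

We can now prove the main theorem. The notation $\tilde O$ hides a constant and a power of the logarithm of its argument, both depending only on $q$.

**Theorem 1** *Let $X$ have cotype $(q,K)$ and asymmetry at most $A$. For every Gaussian prior, every $T\ge1$ and every $\varepsilon\in(0,1)$, there is a comparison policy of value at least $(1-\varepsilon)V_T$ that always asks at most*
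$$\tilde O\big((KA\sqrt T/\varepsilon)^q\big)$$
*comparisons. With no assumption on asymmetry, $\tilde O\big((K\sqrt T/\varepsilon)^{5q}\big)$ comparisons suffice.*

**Proof**: Let $a=A$ for the first claim and $a=4$ for the second. For a large constant $C_q$, set
$$\lambda=\ln(3KaT/\varepsilon),\qquad\rho=\frac{\varepsilon}{C_q\sqrt T\lambda^{3/2}},\qquad r=\big\lceil(C_qKa\lambda^2/\rho)^q\big\rceil .$$
We have $\ln(9r/\rho)\le Cq(\lambda+\ln C_q)$, so the hypothesis of Lemma 1 holds when $C_q$ is large. Let $R=r$ for the first claim and $R=r^5$ for the second. Extend a $\rho$-independent sequence until it has length $R$ or cannot be extended.

*Case 1: the sequence has length $R$.* For the first claim, sort it with $O(r\log r)$ comparisons and recommend the product of greatest posterior expected utility. Since $b\ge0$ and $\mathbb E\hat g=0$, Lemma 1 shows that the value is at least
$$\mathbb E\max_x\langle x-\bar x,\Sigma^{1/2}\hat g\rangle\ge\mathbb EN(\hat g)/A\ge1=V_T .$$

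For the second claim, choose by pigeonhole a subsequence of $r$ products whose means $b_x$ lie in an interval of length $r^{-4}$. It is still $\rho$-independent. Let $H$ be its ranking by $U_x$, and let $H_0$ be its ranking by $\langle\phi_x,g\rangle$. Let $\chi(H_0)$ maximize $\langle\phi_x,\hat g_0\rangle$ over $X$, where $\hat g_0=\mathbb E[g\mid H_0]$. Negating $g$ negates $\hat g_0$. Lemma 1 with $b=0$ therefore gives
$$\mathbb E\langle\phi_{\chi(H_0)},g\rangle=\tfrac12\mathbb EN(\hat g_0)\ge2 .$$
The policy sorts the subsequence and recommends $\chi(H)$. Each of its pairs has $|\phi_x-\phi_y|\ge\rho$, so $\Pr(H\ne H_0)\le r^2\cdot r^{-4}/\rho$. Both rankings depend only on an $r$-dimensional projection of $g$. By (1) and Cauchy–Schwarz, using $H$ in place of $H_0$ loses at most $3\sqrt{r\Pr(H\ne H_0)}\le3/\sqrt{r\rho}\le1$. The value is again at least 1.

*Case 2: the sequence is shorter.* Then Lemma 2 applies. The policy keeps a *shortlist*, initially empty, and *processes* a product $x$ as follows.

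1. If $x$ forms an informative pair with a member of the shortlist, ask that comparison and empty the shortlist.
2. Otherwise, if $x$ is close to a member, discard $x$.
3. Otherwise, add $x$ to the shortlist.

Process the products in a fixed order, starting again after each query. When a full pass asks nothing, recommend the winner of a knockout among the shortlist. If more than $M=\max(M_0,R)\lceil\log_2(100/\varepsilon^2)\rceil$ informative queries would be needed, abort and recommend $x_0$.

Members of the shortlist have posterior means more than $s/9$ apart. By Lemma 3(a) and $\rho^{-2}\le R\le M$, there are at most $CM$ of them. The total number of comparisons is thus $\tilde O(R)$.

Let $S^*$ attain $V_T$, and put $W=\max_{x\in S^*}U_x$. If the policy does not abort, every $x\in S^*$ is close to some member $x'$ of the final shortlist. The winner satisfies $W-U_{\hat x}\le\max_{x\in S^*}|U_x-U_{x'}|$. By Lemma 3(b), applied before the knockout, the expected loss is at most $Cs\sqrt T\ln^{3/2}(M+2)$. This is at most $\varepsilon/2$ for large $C_q$.

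By Lemma 2, the policy aborts with probability at most $\varepsilon^2/100$, and it then obtains $U_{x_0}\ge0$. The Gaussian Poincaré inequality gives $\mathbb EW^2\le10$. By Cauchy–Schwarz, aborting loses at most $\sqrt{10}\,\varepsilon/10<\varepsilon/2$. ∎

Proposition 2 gives the case of most practical interest.

**Corollary 1** *For a $D$-additive catalog and any Gaussian prior, $\tilde O(D^4T/\varepsilon^2)$ comparisons between feasible products achieve value at least $(1-\varepsilon)V_T$.*

We next show that cotype is necessary. The lower bounds hold even for linear policies.

**Lemma 4** *Let $g$ be a standard Gaussian vector, and let $\hat g$ be its posterior mean after $M$ adaptive linear measurements. Then $\mathbb E|\hat g|_p\le2\sqrt p\,M^{1/p}$ for all $p\ge2$.*

**Proof**: We may take the measured directions $a_t$ to be orthonormal. Then $\hat g=\sum_t\xi_ta_t$, where the $\xi_t$ are independent standard Gaussians and $a_t$ is determined by the past. Realize the $\xi_t$ as Brownian increments. Coordinate $i$ of $\hat g$ is then the terminal value of a continuous martingale with quadratic variation $\tau_i=\sum_ta_{t,i}^2\le1$. The Burkholder–Davis–Gundy inequality with constant $2\sqrt p$ [6] gives
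$$\mathbb E|\hat g_i|^p\le(2\sqrt p)^p\,\mathbb E\tau_i^{p/2}\le(2\sqrt p)^p\,\mathbb E\tau_i .$$
Sum over $i$ and use $\sum_i\tau_i\le M$. ∎

**Theorem 2** *Every family $\mathcal X$ of catalogs satisfies exactly one of the following.*

*(i) Its members have a common cotype $(q,K)$. For every member and every Gaussian prior, $\mathrm{poly}(T/\varepsilon)$ comparisons achieve $(1-\varepsilon)V_T$.*

*(ii) For every $T$, there are a member and a centered Gaussian prior with $V_T>0$ under which every linear policy with $M\ge2$ measurements has value at most $C\sqrt{(\ln M)/T}\;V_T$.*

**Proof**: In case (ii), reaching $V_T/2$ requires $e^{\Omega(T)}$ queries, so the cases are exclusive. To see that one of them holds, we use the submultiplicativity argument of Maurey and Pisier [16].

Let $\zeta_i$ be independent random signs. Let $c_n$ be the least constant such that
$$\sum_{i=1}^n\|v_i\|^2\le c_n\,\mathbb E\Big\|\sum_{i=1}^n\zeta_iv_i\Big\|^2$$
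for all members of $\mathcal X$ and all vectors $v_i$. Jensen's inequality gives $\|v_i\|\le\mathbb E\|\sum_j\zeta_jv_j\|$, so $c_n\le n$. The sequence $c_n$ is nondecreasing. Grouping the vectors into blocks, each with its own extra sign, gives $c_{nn'}\le c_nc_{n'}$.

Suppose that $c_n<n$ for some $n\ge2$. Then $c_j=O(j^{1-\alpha})$ for some $\alpha\in(0,1]$. By the Kahane–Khintchine inequality, $\mathbb E\|\sum_{i\le j}\zeta_iv_i\|=\Omega(j^{\alpha/2})$ whenever all $\|v_i\|\ge1$. By Jensen's inequality, the same holds with Gaussian coefficients. The family thus has a common cotype with $q=2/\alpha$, and Theorem 1 gives (i).

Otherwise $c_n=n$ for all $n$. Take $n=2^{T-1}$. For any $\delta>0$, some member has vectors with $\mathbb E\|\sum\zeta_iv_i\|^2=1$ and $\sum\|v_i\|^2\ge n-\delta$. Each $\|v_i\|$ is at most 1, so each $\|v_i\|^2$ is at least $1-\delta$. The variance of $\|\sum\zeta_iv_i\|$ is then at most $\delta$, and every signed sum has seminorm at most $1+\sqrt{2^n\delta}$. For small $\delta$, convexity gives
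$$\|v_i\|\ge0.9,\qquad\Big\|\sum_ia_iv_i\Big\|\le1.1\,|a|_\infty\quad\text{for all }a\in\mathbb R^n .$$

Choose products with $\langle x_i-y_i,v_i\rangle\ge0.9$. Then $\sum_{j\ne i}|\langle x_i-y_i,v_j\rangle|\le0.2$. Take the prior $w=\sum_ig_iv_i$. The utilities of these at most $2^T$ products have range at least $0.7|g|_\infty$. By symmetry of $w$, we get $V_T\ge0.35\,\mathbb E|g|_\infty\ge c\sqrt T$. A linear policy has value at most $\mathbb E\|\sum_i\hat g_iv_i\|\le1.1\,\mathbb E|\hat g|_\infty$. Lemma 4 with $p=2+\ln M$ bounds this by $C\sqrt{\ln M}$. ∎

**Proposition 3** *For each $q\ge2$, there are symmetric catalogs with a common cotype $(q,K)$, and Gaussian priors, for which value $V_T/2$ requires $\Omega(T^{q/2})$ linear measurements. For additive catalogs, $\Omega(T)$ can be required.*

**Proof**: Let $n=2^T$ and let $w$ be standard Gaussian in $\mathbb R^n$. Take a finite symmetric subset $X$ of the unit ball of $\ell_{q/(q-1)}^n$ that contains the coordinate vectors and whose hull contains half of that ball. Then $|v|_q\le\|v\|\le2|v|_q$. Since $\ell_q$ has cotype $q$ [16], $X$ has cotype $(q,K)$ with $K$ depending only on $q$. The coordinate vectors give $V_T\ge c\sqrt T$, while Lemma 4 bounds the value of $M$ measurements by $2\sqrt q\,M^{1/q}$.

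For $X=\{\pm1\}^T$ with a standard Gaussian prior, $V_T=T\sqrt{2/\pi}$. The value of $M$ measurements is at most $\mathbb E|\hat g|_1\le\sqrt{TM}$. ∎

So the powers of $T$ in the first bound of Theorem 1 and in Corollary 1 are optimal. Finally, we consider non-Gaussian priors.

**Theorem 3**

*(a) Let $X\subset\mathbb R^d$ be $D$-additive, with $B$ having $n$ rows. For every log-concave prior, $CD^2T\varepsilon^{-6}\ln^5(d+1)\ln(3n)$ comparisons achieve $(1-\varepsilon)V_T$.*

*(b) For every $T$, there are an additive catalog and a Gaussian mixture prior for which value $V_T/2$ requires $\Omega(2^{T/2})$ linear measurements.*

**Proof**: (a) Scale so that $V_T=1$, and put
$$s=\frac{c\varepsilon}{\sqrt T\ln^{3/2}(d+1)},\quad\delta=\frac{c\varepsilon^2}{\ln(d+1)},\quad p=1+\frac1{\ln3n},\quad\eta=\frac s{16eD},\quad M=\Big\lceil\frac4{(p-1)\eta^2\delta^2}\Big\rceil .$$
Run the shortlist procedure with this $s$ for at most $M$ informative queries. Let $w_t$ be the posterior mean after $t$ queries, held constant once the procedure ends. If $\mathbb E\max_x\langle x,w_M\rangle\ge1$, it suffices to recommend the posterior best product. Otherwise, Definition 3 and Jensen's inequality give $\mathbb E|Bw_t|_1\le1$ for all $t\le M$.

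Posteriors are log-concave, so (F1) shows that an informative difference $Y$ has $\mathbb E|Y|\ge s/4$. Its conditional means under the two answers are therefore at least $s/4$ apart. Each answer has probability at least $1/4$, so either answer moves the mean of $Y$ by at least $s/16$. Also $|z|_1/e\le|z|_p\le|z|_1$ on $\mathbb R^n$. Hence the segment between the two possible values of $Bw_{t+1}$ contains points $Bw_t\pm y$ with $|y|_p=\eta$.

We use the uniform convexity inequality [3]
$$\tfrac12\big(|z+y|_p^2+|z-y|_p^2\big)\ge|z|_p^2+(p-1)|y|_p^2 .$$
Let $\psi(a)=a^2$ on $[0,2/\delta]$, continued linearly with slope $4/\delta$. The potential $\psi(|Bw_t|_p)$ is a nonnegative submartingale with mean at most $4/\delta$. It gains at least $(p-1)\eta^2$ in expectation whenever a query is asked and $|Bw_t|_p\le1/\delta$. If all $M$ queries are asked with probability $\pi$, Markov's inequality gives $M(p-1)\eta^2(\pi-\delta)\le4/\delta$. Thus $\pi\le2\delta$.

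So with probability at least $1-3\delta$, the procedure ends with $\|w_M\|\le D/\delta$. The shortlist then has at most $1+9D/(\delta s)$ members. By (F3) and (F4) in dimension at most $d$, its knockout loses at most $Cs\sqrt T\ln^{3/2}(d+1)\le\varepsilon/2$ against an optimal set $S^*$.

On the remaining event, recommend a fixed $x_1\in S^*$. The loss $\max_{x\in S^*}\langle x-x_1,w\rangle$ is nonnegative and has prior mean at most 1. Every utility difference $Y$ has $\mathbb E|Y|\le2V_T$, and hence standard deviation at most 8. By (F3), the loss has variance at most $C\ln(d+1)$. This event therefore costs at most $C\sqrt{\delta\ln(d+1)}\le\varepsilon/2$.

(b) Let $n=2^{T-1}$ and $X=\{\pm1\}^n$, and let $J$ be an $n\times n$ Hadamard matrix. Let $Z$ be uniform on the $2n$ signed coordinate vectors, and put $w=J(Z+\sigma g)/n$ with $\sigma=n^{-1/4}$. Product $x$ has utility $\langle y,Z+\sigma g\rangle$, where $y=J^\top x/n$ is a unit vector. Every value of $Z$ occurs as such a $y$, so $V_T\ge1$.

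A linear policy may be assumed to measure $Z+\sigma g$ in $M$ orthonormal directions $a_t$. Let $y$ correspond to its output. Conditioning on $Z$ gives $\mathbb E\langle y,\sigma g\rangle\le\sigma\sqrt M$.

For the other term we argue as in [1]. Let $P_Z$ be the law of the transcript given $Z$, and let $P_0$ be its law when $Z$ is replaced by $0$. Then $\mathrm{KL}(P_0\|P_Z)=\sum_t\mathbb E_0\langle a_t,Z\rangle^2/(2\sigma^2)$, which averages to $M/(2n\sigma^2)$ over $Z$. Under $P_0$, the quantity $\langle y,Z\rangle$ averages to zero. Pinsker's inequality thus gives $\mathbb E\langle y,Z\rangle\le\sqrt{M/(n\sigma^2)}$. The value is at most $2\sqrt M\,n^{-1/4}$. ∎

## 5 Query Selection Strategies

The policy of Theorem 1 never computes the exponentially large set with which it competes. As written, however, it scans the catalog. We now remove this scan for configuration spaces. An *optimizer* returns $\arg\max_{x\in X}\langle x,v\rangle$ for a given $v$. Any recommender needs one, and it is trivial for unconstrained additive models. Running time counts arithmetic operations and optimizer calls.

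**Theorem 4** *Let a $D$-additive catalog be given by its matrix $B$ and an optimizer. For every Gaussian prior, a randomized policy achieves $(1-\varepsilon)V_T$ with $\tilde O(D^{12}T/\varepsilon^4)$ comparisons, in time polynomial in the size of $B$, $D$, $T$ and $1/\varepsilon$.*

**Proof**: Assume first that utilities are scaled so that $1/2\le V_T\le1$. Then (1) holds, and it suffices to lose $O(\varepsilon)$.

*Rare events.* Suppose that a product $\hat x$ is determined by independent coins and $M\ge1$ further bits. By (F4) and Cauchy–Schwarz, every event $E$ satisfies
$$\mathbb E\big[\,|U_{\hat x}|\,\mathbf 1_E\big]\le C\sqrt{M\Pr(E)} .\tag{3}$$
We may therefore ignore failures of sufficiently small inverse-polynomial probability $\delta$.

*Inference.* Except with probability $\delta$, a transcript of $M$ answers has probability at least $\delta2^{-M}$. Its posterior is a Gaussian restricted to an explicit polyhedron, and can be sampled approximately in polynomial time [15]. We can thus estimate $\hat g$ to within $\varepsilon$, and any $\mu_{xy}$ and $\sigma_{xy}$ to within $s/1000$.

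Using the estimates, declare a pair informative if $\hat\sigma\ge1.5s$ and $|\hat\mu|\le\hat\sigma/10$. Declare it close if $\hat\sigma<1.5s$ and $|\hat\mu|\le s$. Both declarations are correct under Definition 4, and every pair with $|\mu_{xy}|\le s/9$ receives one of them. The shortlist procedure needs nothing more.

*Independent sequences.* Let $P$ be the projection on the orthogonal complement of the current span, and let $\rho^*=\max_x|P\phi_x|$. We have
$$\max_{|z|=1}|B\Sigma^{1/2}Pz|_1=\max_{\zeta\in\{\pm1\}^n}|P\Sigma^{1/2}B^\top\zeta|\ge\rho^*/D .$$
Nesterov's semidefinite rounding [17] maximizes a positive semidefinite quadratic form over signs within a factor $2/\pi$. It therefore finds a unit vector $z$ with $N(Pz)\ge\rho^*/(2D)$. Calling the optimizer at $\pm\Sigma^{1/2}Pz$ gives two products, one of which has $|P\phi_x|\ge\rho^*/(4D)$.

Repeating this for a given $\rho$ has one of two outcomes. We may find a $(\rho/4D)$-independent sequence of length $R=\tilde O(D^6/\rho^2)$, long enough for Lemma 1 with $a=D$. Sorting it and optimizing at the estimated posterior mean then gives value $1-O(\varepsilon)$, and we are done. Otherwise we find a subspace of dimension less than $R$ within distance $\rho$ of every $\phi_x$.

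*A computable target.* In place of the optimal set we use a near-optimal target of low entropy, as in [19]. Apply the previous step with $\rho_1=\varepsilon/\sqrt T$, and suppose that it returns a subspace $F_1$ of dimension $\tilde O(D^6T/\varepsilon^2)$. Let $g_1$ be the projection of $g$ on $F_1$. Clip and round its coordinates to obtain $z$ with $\mathbb E|z-g_1|\le\varepsilon$ and at most $2^{T'}$ possible values, where $T'=\tilde O(D^6T/\varepsilon^2)$.

Let $y(g)$ maximize $b_x+\langle\phi_x,z\rangle$, which takes one optimizer call. It is independent of $g-g_1$. By (1), and by (F4) applied to the residuals of an optimal set,
$$\mathbb EU_{y(g)}\ge\mathbb E\max_x\big(b_x+\langle\phi_x,g_1\rangle\big)-3\varepsilon\ge V_T-C\varepsilon .$$

*The sampled shortlist.* Choose $\rho$ as in Theorem 1 with $T'$ in place of $T$, and search again for an independent sequence. If a subspace is returned, Lemma 2 bounds the number of informative queries by $M=\tilde O(D^6T'/\varepsilon^2)$, except with probability $\delta$. We abort at that bound.

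Run the shortlist procedure on products $y(g')$, with each $g'$ drawn afresh from the current posterior. This resembles the sampling initialization of [22]. Stop after $\lceil\delta^{-1}\ln(CM^2/\delta)\rceil$ consecutive discards, and hold the knockout.

The procedure visits at most $CM^2$ shortlists. Call one *bad* if, with posterior probability more than $\delta$, the product $y(g)$ is close to none of its members. By a union bound, the procedure stops at a bad shortlist with probability at most $\delta$. Whenever $y(g)$ is close to a member, the loss against $y(g)$ is bounded by a maximum over at most $2^{T'}$ close pairs. Lemma 3(b) bounds its expectation by $O(\varepsilon)$, and (3) covers the remaining events.

*Unknown scale.* Let $V^\circ=\max_x\max(b_x,|\phi_x|)$ in the original units. Then $V^\circ/3\le V_T\le C\sqrt T\,V^\circ$, and the steps above compute $V^\circ$ within a factor $4D$. So one of $O(\log(2DT))$ guesses gives the required scaling. Run the policy separately for each guess, starting from the prior and enforcing its query and time limits. A final knockout among the outputs is at least as good as the run with the correct guess. ∎

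**Explicit Catalogs** If $X$ is given as a list and its parameters are known, only the inference and scale steps are needed. The policies of Theorem 1 then keep their query bounds, and run in time polynomial in $|X|$, $d$ and the number of queries.

**Noisy Responses** Theorem 1 extends to both noise models of [22], provided that responses are independent given $w$. Let $M$ be its query bound, and put $\delta=c\varepsilon^2/M$.

Under constant noise $\beta<1/2$, replace each comparison by the majority of $O((1-2\beta)^{-2}\log(M/\delta))$ repetitions. All majorities are correct except with probability $\delta$, and (3) bounds the additional loss.

Under logistic noise with temperature parameter $\gamma$, let $\tau=\delta\rho/M^2$. The majority of $O\big((1+(\gamma\tau V_T)^{-2})\log(M/\delta)\big)$ repetitions is correct with probability at least $1-\delta/M$ whenever the scaled utility gap exceeds $\tau$. By (F1), the probability that some sorted or informative pair in the noiseless run has a smaller gap is $O(\delta)$. In the knockout, such gaps cost at most $\tau$ per round. The guarantee therefore holds with a number of comparisons polynomial in $M$ and $1/(\gamma V_T)$.

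## 6 Conclusions

We have shown that the link between recommendation sets and queries extends from one question to a whole interview. In additive and bounded-degree GAI models with Gaussian priors, restricting a system to comparisons of feasible products costs only a polylogarithmic factor in the number of questions, at any fixed accuracy. A policy that achieves this can be computed efficiently. For general families of catalogs, finite cotype separates polynomial from exponential cost.

These are bicriteria guarantees with large constants, and we have not evaluated the policies empirically. Three questions remain open: whether the exponent $q/2$ can be reached without a bound on asymmetry, whether the logarithms in Corollary 1 can be removed, and whether Theorem 3(a) has an efficient implementation for configuration spaces.

## References

[1] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59(1), 2013.

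[2] R. Astudillo, Z. J. Lin, E. Bakshy, and P. I. Frazier. qEUBO: A decision-theoretic acquisition function for preferential Bayesian optimization. In *AISTATS*, 2023.

[3] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

[4] C. Boutilier. A POMDP formulation of preference elicitation problems. In *AAAI*, 2002.

[5] G. Canal, A. Massimino, M. Davenport, and C. Rozell. Active embedding search via noisy paired comparisons. In *ICML*, 2019.

[6] E. Carlen and P. Krée. $L^p$ estimates on iterated stochastic integrals. *Annals of Probability*, 19(1), 1991.

[7] Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa, and A. Krause. Submodular surrogates for value of information. In *AAAI*, 2015.

[8] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

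[9] R. Cohn, S. Singh, and E. Durfee. Characterizing EVOI-sufficient $k$-response query sets in decision problems. In *AISTATS*, 2014.

[10] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, 2014. arXiv:1306.3696.

[11] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130(3), 2004.

[12] J. Håstad. On bounded occurrence constraint satisfaction. *Information Processing Letters*, 74, 2000.

[13] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

[14] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023. arXiv:2303.14938.

[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30(3), 2007.

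[16] B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58, 1976.

[17] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

[18] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[19] D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 47(4), 2022.

[20] O. Toubia, J. Hauser, and D. Simester. Polyhedral methods for adaptive choice-based conjoint analysis. *Journal of Marketing Research*, 41, 2004.

[21] I. Vendrov, T. Lu, Q. Huang, and C. Boutilier. Gradient-based optimization for Bayesian preference elicitation. In *AAAI*, 2020.

[22] P. Viappiani and C. Boutilier. Optimal Bayesian recommendation sets and myopically optimal choice query sets. In *NIPS*, 2010.

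[23] G. Zhang, N. Tatti, and A. Gionis. Finding favourite tuples on data streams with provably few comparisons. In *KDD*, 2023.
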